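# One Kernel Cut is Enough: Minimax Binary Segmentation with Smooth Boundaries and Unknown Color Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel Cuts [1] combine non-parametric color clustering with boundary regularization. We determine how accurately any method can solve this problem for two segments, and show that one modified Kernel Cut iteration is optimal. The image has $n$ independent pixels, and the object lies in a given box and has a $C^2$ boundary of reach bounded below. The two color densities on $\mathbb R^N$ are bounded and unknown, and their difference has Sobolev smoothness $s$ and $L^2$ norm at least $\delta$. For $\delta$ below a constant, the minimax mislabeled area is
$$\min\{1,\ n^{-1/2}+(n\delta^2)^{-2/3}+(n^2\delta^{4+N/s})^{-2/3}\}$$
up to constant factors, with no logarithms. Thus segmentation is possible down to the limit of two-sample testing, where the densities are too close to be estimated. The algorithm cross-validates, clips and locally averages the kernel bound, and then computes one graph cut. The main step shows that Euclidean length regularization has the second-order accuracy usually associated with wedgelets and curvelets. A data-driven bandwidth retains the rate whenever the rate is at most $(\log n)^{-2}$.

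## 1. Introduction and Motivation

Classical region-based segmentation [2, 3, 4] fits an appearance model to each segment while penalizing boundary length. Tang, Ben Ayed, Marin and Boykov [1] replace model fitting by kernel K-means. For a segment $S$ with complement $\bar S$ and pixel colors $I_p$, their energy is
$$-\frac{\sum_{p,q\in S}k(I_p,I_q)}{|S|}-\frac{\sum_{p,q\in\bar S}k(I_p,I_q)}{|\bar S|}+\beta\|\partial S\|. \tag{1}$$
They decrease it by alternating a unary bound on the kernel term with a graph cut.

Their experiments raise three questions. How much is lost by not knowing the appearance? Which bandwidth should be used, given that both small and large ones are biased [1, 5]? Is boundary length, with its preference for short contours, an adequate prior? We answer these questions in a non-parametric model with two segments.

### 1.1. Segmentation as an estimation problem

The image domain is $Q=[0,1]^2$, divided into $n=m^2$ square pixels. From now on segments are subsets of $Q$, $|S|$ is area, and $\|\partial S\|$ is Euclidean perimeter in the plane.

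**Shapes:** Let $\mathcal T_\rho$ consist of the non-empty compact regions $T\subset[\rho,1-\rho]^2$ with $C^2$ boundary of reach at least $\rho$. That is, every point at distance less than $\rho$ from $\partial T$ has a unique nearest point on $\partial T$. The object may have several components and holes. The square $[\rho,1-\rho]^2$ plays the role of a user's bounding box.

**Colors:** The colors $I_p\in\mathbb R^N$ are independent. Pixel $p$ has density $f_1$ if its center is in $T$, and $f_0$ otherwise. Put $g=f_1-f_0$. The class $\mathcal P_\delta$ consists of all pairs with
$$f_0,f_1\le M,\qquad \|g\|_2\ge\delta,\qquad \|g\|_{H^s}\le R .$$
The densities may have the same mean, and need not be separated or ordered in any way.

### 1.2. Towards optimal accuracy

Define the *effective contrast* $\kappa$ and the rate $r$ by
$$\kappa^2=\frac{\delta^4}{\delta^2+\delta^{-N/s}/n},\qquad r=\min\Big\{1,\ n^{-1/2}+(n\delta^2)^{-2/3}+(n^2\delta^{4+N/s})^{-2/3}\Big\}. \tag{2}$$
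Up to a factor of two, $r$ equals $\min\{1,\ n^{-1/2}+(n\kappa^2)^{-2/3}\}$.

**Theorem 1. (Minimax rate)** *Fix $N\ge1$, $s,R>0$, $M\ge2$ and $0<\rho\le\rho_0$, where $\rho_0$ is an absolute constant. There are $\delta_0,c,C>0$ such that for all $n=m^2\ge4$ and $0<\delta\le\delta_0$,*
$$c\,r\ \le\ \inf_{\hat S}\ \sup_{T\in\mathcal T_\rho,\ (f_0,f_1)\in\mathcal P_\delta}\mathbb E\,|\hat S\,\triangle\,T|\ \le\ C\,r .$$
*The infimum is over all estimators. The upper bound is attained by Algorithm 1 with bandwidth $(\delta/2R)^{1/s}$, using $O(n^2)$ kernel evaluations and one graph cut of polynomial size. If $r\le(\log n)^{-2}$, it is also attained by Algorithm 1 with dyadic bandwidths, which uses only $\rho$ and $M$.*

| term of $r$ | origin | behavior |
|---|---|---|
| $n^{-1/2}$ | pixel spacing | remains if $f_0,f_1$ are known |
| $(n\delta^2)^{-2/3}$ | noise along the boundary | remains if $f_0,f_1$ are known |
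| $(n^2\delta^{4+N/s})^{-2/3}$ | learning the appearance | exceeds the second term iff $\delta<n^{-s/(2s+N)}$ |

Table 1: The three sources of error.

There are two thresholds. Above the density estimation rate $n^{-s/(2s+N)}$, unknown appearance costs only a constant factor. Below it, the minimax error of estimating the densities exceeds their distance [6]. Yet the segmentation error still tends to zero exactly when $\delta\gg n^{-2s/(4s+N)}$. This is the rate for testing $f_0\ne f_1$ from *labeled* samples [7, 8].

### 1.3. Previous statistical results in segmentation

**Smooth boundaries:** The exponent $2/3$ for $C^2$ edges and the barrier $n^{-1/2}$ on regular grids belong to the theory of Korostelev, Mammen and Tsybakov [9, 10]. Wedgelets and curvelets are nearly minimax for such edges in Gaussian noise [11, 12]. Bayesian methods are nearly minimax for star-shaped regions, with parametric noise [13] or suitably ordered scalar intensities [14].

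**Potts regularization:** Fan and Guan [15] prove optimal bounds for Potts estimators in terms of the number of boundary edges. Such bounds do not exploit curvature. Length minimization in a random field is studied in [16, 17], where the many active scales produce logarithmic effects. We know of no earlier proof that a length penalty attains the $C^2$ minimax rate.

**Unknown distributions:** Carlstein and Krishnamoorthy [18] estimate boundaries non-parametrically by searching a list of candidates. Kernel K-means over intervals is well understood in one-dimensional change-point problems [19]. The closest work on the color side is likelihood-free testing by Gerber and Polyanskiy [20]. There, $\kappa^{-2}$ is the number of samples needed to choose between two densities learned from $n$ labeled examples. A similar effective contrast appears in Gaussian clustering [21]. The bandwidth $\delta^{1/s}$ comes from kernel testing [8].

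### 1.4. Summary of contributions

We prove that one Euclidean graph cut on locally averaged unary terms is second-order accurate (Theorem 2). We give a bandwidth selection rule with an oracle inequality for arbitrary bounded densities (Theorem 3). We prove a matching lower bound (Proposition 1). Together these give Theorem 1.

We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on the fixed parameters of the statement being proved.

## 2. One Step of Bound Optimization

Let $k_\sigma(x,y)=(2\pi\sigma^2)^{-N/2}e^{-\|x-y\|^2/2\sigma^2}$. At a current segmentation, let $F$ be the difference of the two Parzen densities, and let $a^{\rm in},a^{\rm out}$ be the averages of $F(I_p)$ over the two segments. Up to an additive constant, the kernel bound of [1, Prop. 1] is
$$-2\sum_{p\in S}\Big(F(I_p)-\frac{a^{\rm in}+a^{\rm out}}2\Big).$$
We use this bound once, starting from the box. Its ingredients are computed on separate pixels, and its terms are clipped and locally averaged.

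**The graph:** Let $1/\varepsilon$ be an integer and tile $Q$ by half-open *blocks* of side $\varepsilon$. Draw every straight segment of length at most $3\sqrt\varepsilon$ between block corners. These $O(\varepsilon^{-3})$ segments each meet $O(\varepsilon^{-2})$ others, so they cut $Q$ into $O(\varepsilon^{-5})$ faces. Let $\mathcal S_\varepsilon$ be the family of unions of faces. For $h$ constant on blocks, put
$$E(S)=\beta\|\partial S\|-\int_S h,\qquad \beta=\rho/16. \tag{3}$$
On $\mathcal S_\varepsilon$ this is a binary Potts energy with one variable per face, so one minimum cut minimizes it exactly [22]. Cuts on such cell complexes go back to [23], and the segments resemble beamlets [24].

Split the pixels into four subgrids by the parities of row and column, and keep three of them, $\Omega_1,\Omega_2,\Omega_3$. Superscripts "in" and "out" select the pixels with centers inside and outside the box.

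> **Algorithm 1: One-step Kernel Cut**
>
> **Input:** colors $I_p$; bounds $\rho,M$; a finite set $\Sigma$ of bandwidths.
>
> 1. For $\sigma\in\Sigma$, let $F_\sigma$ be the average of $k_\sigma(\cdot,I_p)$ over $\Omega_1^{\rm in}$ minus its average over $\Omega_1^{\rm out}$.
> 2. Let $a_\sigma^{\rm in},a_\sigma^{\rm out}$ be the averages of $F_\sigma(I_p)$ over $\Omega_2^{\rm in},\Omega_2^{\rm out}$. Put $\gamma_\sigma=a_\sigma^{\rm in}-a_\sigma^{\rm out}$ and $V_\sigma=M\|F_\sigma\|_2^2/\gamma_\sigma^2$, with $V_\sigma=\infty$ if $\gamma_\sigma\le0$.
> 3. Select $\sigma$ with the smallest $V_\sigma$ and drop the subscript. Put $\varepsilon=1/\lfloor1/\tilde\varepsilon\rfloor$, where $\tilde\varepsilon=\min\{1,\max\{2/m,(V/n)^{2/3}\}\}$.
> 4. Let $\bar F$ be $F$ clipped to $[-2V\gamma,2V\gamma]$. For $p\in\Omega_3$ put $u_p=\frac4\gamma\big(\bar F(I_p)-\frac{a^{\rm in}+a^{\rm out}}2\big)$. On each block, let $h$ be the average of the $u_p$ in that block.
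> 5. **Output** a minimizer $\hat S$ of (3) over $\mathcal S_\varepsilon$.

If $V=\infty$, or a set to be averaged over is empty, the output is $\emptyset$. The norm $\|F_\sigma\|_2^2$ is a sum of $O(n^2)$ Gaussian kernel values. The graph has $O(n^{5/2})$ nodes.

## 3. Length Regularization is Second-Order Accurate

The next result holds for any unary term, whether or not it comes from a kernel.

**Theorem 2. (Accuracy of one cut)** *Let $T\in\mathcal T_\rho$. Let $h=\mu+\xi$, where $\mu$ and $\xi$ are constant on blocks of side $\varepsilon$, and assume:*

*(i) $\mu$ is deterministic, $|\mu|\le\Lambda$, $\mu\ge1$ on blocks contained in $T$, and $\mu\le-1$ on blocks disjoint from $T$;*

*(ii) the block values $\xi_B$ are independent and centered, with $\mathbb E\xi_B^2\le\Lambda\varepsilon^{-1/2}$ and $\mathbb E\xi_B^6\le\Lambda\varepsilon^{-5/2}$.*

*Then a minimizer $\hat S$ of (3) over $\mathcal S_\varepsilon$ satisfies $\mathbb E|\hat S\triangle T|\le C(\rho,\Lambda)\,\varepsilon$.*

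*Proof.* See Appendix A.

The noise in a block may be $\varepsilon^{-1/4}$ times the signal, so a single block can be almost uninformative. Nevertheless the boundary is located, on average, to within a constant number of blocks.

**Intuition:** The cut implicitly averages along the boundary over a length $\sqrt\varepsilon$. The proof slices the image by curves parallel to $\partial T$. On the curve at distance $y$, each mislabeled arc costs about $\sqrt{\varepsilon+|y|}$ in extra length. This pays for the noise except on a strip whose effective width is $\varepsilon$.

**Example (Chan–Vese with known levels):** Let the intensities be $\pm1$ plus Gaussian noise of variance $v$, and let $h$ be their block average. Theorem 2 applies with $\varepsilon\asymp\min\{1,\max\{n^{-1/2},(v/n)^{2/3}\}\}$.

## 4. Bandwidth Selection

For any two densities define
$$\Delta_\sigma^2=\iint k_\sigma(x,y)g(x)g(y)\,dx\,dy,\qquad \kappa_\sigma^2=\frac{\Delta_\sigma^4}{\Delta_\sigma^2+\sigma^{-N}/n}.$$
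Here $\Delta_\sigma$ is their maximum mean discrepancy [25]. Wide kernels reduce $\Delta_\sigma$, while narrow kernels increase $\sigma^{-N}/n$. Step 3 of the algorithm balances the two.

**Theorem 3. (Bandwidth oracle)** *For all $T\in\mathcal T_\rho$ and all densities $f_0\ne f_1$ bounded by $M$, Algorithm 1 satisfies*
$$\mathbb E|\hat S\triangle T|\le C(\rho,M)\Big[n^{-1/2}+\min_{\sigma\in\Sigma}\Big\{(n\kappa_\sigma^2)^{-2/3}+\frac{\#\Sigma}{n\kappa_\sigma^2}\Big\}\Big].$$

*Proof.* See Appendix B.

**Proof of the upper bounds in Theorem 1:** Let $\sigma_*=(\delta/2R)^{1/s}$ and $\sigma\in[\sigma_*/2,\sigma_*]$. Frequencies above $1/\sigma$ contribute at most $\sigma^{2s}R^2\le\delta^2/4$ to $\|g\|_2^2$. At lower frequencies the Fourier multiplier of $k_\sigma$ is at least $e^{-1/2}$. Hence $\Delta_\sigma^2\ge\delta^2/3$, and so $\kappa_\sigma\gtrsim\kappa$.

We may assume $n\kappa^2\ge1$ and $n$ large, since otherwise $r\gtrsim1$. Theorem 3 with $\Sigma=\{\sigma_*\}$ gives the bound $Cr$.

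For the adaptive claim take $\Sigma=\{2^{-j}:0\le j\le3\log_2n\}$. The inequality $n\kappa^2\ge1$ implies $\sigma_*\gtrsim n^{-2/N}$, so $\Sigma$ meets $[\sigma_*/2,\sigma_*]$. If $r\le(\log n)^{-2}$, then $n\kappa^2\ge(\log n)^3$. The term $\#\Sigma/(n\kappa^2)$ is then $\lesssim(n\kappa^2)^{-2/3}$. ∎

## 5. No Method Does Better

**Proposition 1.** *Under the assumptions of Theorem 1, every estimator has worst-case error at least $cr$. If $f_0,f_1$ are revealed to the estimator, its worst-case error is still at least $c\min\{1,n^{-1/2}+(n\delta^2)^{-2/3}\}$.*

*Proof.* See Appendix C. This completes the proof of Theorem 1.

**Scope:** The guarantees concern Algorithm 1, not the global minimizer of (1). Theorem 2 uses strict convexity of the Euclidean norm, so it does not cover 4- or 8-neighbor approximations of length. Corners, junctions of several labels and dependent pixels are outside the model. We report no experiments.

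## APPENDIX A (proof of Theorem 2)

We use two classical inequalities, both with absolute constants.

- **Rosenthal [26].** For independent centered $X_i$,
$$\mathbb E\Big(\sum X_i\Big)^6\le C\Big[\Big(\sum\mathbb EX_i^2\Big)^3+\sum\mathbb EX_i^6\Big].$$
- **Lépingle [27].** For a martingale $W_0=0,W_1,\dots,W_k$,
$$\mathbb E\sup_{i_0<i_1<\cdots}\sum_j|W_{i_{j+1}}-W_{i_j}|^6\le C\,\mathbb EW_k^6 .$$

Assume that $\varepsilon$ is small in terms of $\rho$, since otherwise the claim is trivial.

Let $d$ be the signed distance to $\partial T$, negative inside $T$, and let $\Gamma_y=\{d=y\}$. The following facts are standard for sets of reach $\rho$. The function $d$ is $C^2$ on $\{|d|<\rho\}$, with $|\nabla d|=1$. For $|y|\le\rho/2$, the curve $\Gamma_y$ has curvature at most $2/\rho$ and length at most $2\|\partial T\|$. Each of its components therefore has length at least $\pi\rho$. The tube $\{|d|<y\}$ has area $2y\|\partial T\|$ for $y\le\rho$. In particular $\|\partial T\|\le1/(2\rho)$.

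**Excess length:** We use a damped calibration, an idea familiar from geometric evolution problems [28]. Put
$$t(y)=\min\{1,\,2(\varepsilon+|y|)/\rho\},\qquad Z=(1-t(d))\nabla d,$$
with $Z=0$ where $t(d)=1$. This field is Lipschitz and $|\operatorname{div}Z|\le4/\rho$. For a polygonal set $S\subset Q$ with outer normal $\nu$, define
$$X(S)=\int_{\partial S}(1-Z\cdot\nu).$$
The divergence theorem gives $X(S)=\|\partial S\|-\int_S\operatorname{div}Z$ and $\int_T\operatorname{div}Z=(1-2\varepsilon/\rho)\|\partial T\|$. Since $\beta=\rho/16$,
$$\beta X(S)\le\beta\big(\|\partial S\|-\|\partial T\|\big)+\tfrac14|S\triangle T|+C\varepsilon. \tag{A-1}$$

In the tube, let $\tau$ be the unit tangent to the level curves of $d$. By Cauchy–Schwarz,
$$(1-t)|\nu\cdot\nabla d|+\sqrt{1-(1-t)^2}\,|\nu\cdot\tau|\le1 .$$
Since $1-(1-t)^2\ge t$, we obtain
$$1-Z\cdot\nu\ge\sqrt{t(d)}\,|\nu\cdot\tau|\ \text{ in the tube},\qquad 1-Z\cdot\nu\ge t(d)\ \text{ everywhere}. \tag{A-2}$$

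**Lemma 1.** *Let $b\gtrsim\sqrt\varepsilon$. Let $A\subset Q$ be a deterministic arc of length at most $2b$ that meets each block in length at most $3\varepsilon$. Define*
$$U_A=\sup\sum_i\Big|\int_{A_i}\xi\Big|^6,$$
*where the supremum is over finite families of non-overlapping subarcs $A_i$. Then $\mathbb EU_A\lesssim b^3\varepsilon^{3/2}$.*

*Proof.* Parametrize $A$ by arclength $x$. Let $\ell_B(x)$ be the length spent in block $B$ up to $x$, and let $\ell_B$ be its final value. The integral of $\xi$ up to $x$ is
$$\sum_B\ell_B(x)\xi_B=\int_0^1W_\theta(x)\,d\theta,\qquad W_\theta(x)=\sum_B\ell_B\xi_B\,\mathbf 1[\ell_B(x)\ge\theta\ell_B].$$
For fixed $\theta$, the values of $W_\theta$ are partial sums of the independent variables $\ell_B\xi_B$, taken in a deterministic order. Convexity and Lépingle's inequality give
$$\mathbb EU_A\lesssim\mathbb E\Big(\sum_B\ell_B\xi_B\Big)^6 .$$
We have $\sum\ell_B^2\lesssim b\varepsilon$ and $\sum\ell_B^6\lesssim b\varepsilon^5$. Rosenthal's inequality and (ii) now give
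$$\mathbb EU_A\lesssim(b\sqrt\varepsilon)^3+b\varepsilon^{5/2}\lesssim b^3\varepsilon^{3/2}.\qquad∎$$

**Lemma 2.** *There is a random variable $\mathcal R\ge0$ with $\mathbb E\mathcal R\lesssim\varepsilon$ such that, simultaneously for all polygonal $S\subset Q$,*
$$\Big|\int\xi\,(\mathbf 1_S-\mathbf 1_T)\Big|\le\beta X(S)+\tfrac14|S\triangle T|+\mathcal R .$$

*Proof.* We repeatedly use
$$|x|\le a+x^6/a^5\qquad(a>0). \tag{A-3}$$

Fix $S$. For almost every $|y|\le\rho/4$, the curve $\Gamma_y$ crosses $\partial S$ transversally at finitely many points. Let $N_y$ be their number. By the coarea formula we can choose $y_0\in[\rho/8,\rho/4]$ such that $\pm y_0$ are such levels and
$$\operatorname{length}\big((S\triangle T)\cap\{|d|=y_0\}\big)\le8|S\triangle T|/\rho. \tag{A-4}$$

*Near the boundary.* For $|y|\le\rho/4$ put $b=b(y)=\rho\sqrt{t(y)}/8$, so that $b^2=\rho(\varepsilon+|y|)/32$. Divide $\Gamma_y$, independently of $S$, into windows of length between $b$ and $2b$. Along a window the tangent turns by at most $1/2$ radian. Hence a window meets each block in length at most $3\varepsilon$, and Lemma 1 applies.

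For $y\ne0$, the function $\mathbf 1_S-\mathbf 1_T$ has constant sign on $D_y=(S\triangle T)\cap\Gamma_y$. Cut $D_y$ at the ends of the windows. Each resulting arc is a whole window or ends at a crossing with $\partial S$. So there are at most $N_y+\operatorname{length}(D_y)/b$ arcs. Applying (A-3) to each, with $a=b/8$, gives
$$\Big|\int_{D_y}\xi\Big|\le\frac b8N_y+\frac18\operatorname{length}(D_y)+\mathcal R_y,\qquad \mathcal R_y=\Big(\frac8b\Big)^5\sum_AU_A. \tag{A-5}$$
There are $O(1/b)$ windows, so Lemma 1 yields
$$\mathbb E\mathcal R_y\lesssim\Big(\frac{\varepsilon}{\varepsilon+|y|}\Big)^{3/2}.$$
Thus $\mathcal R'=\int_{|y|\le\rho/4}\mathcal R_y\,dy$ has expectation $\lesssim\varepsilon$. It does not depend on $S$.

The derivative of $d$ along $\partial S$ has absolute value $|\nu\cdot\tau|$. The coarea formula on $\partial S$ and (A-2) give
$$\int_{|y|<y_0}\frac{b(y)}8N_y\,dy=\frac\rho{64}\int_{\partial S\cap\{|d|<y_0\}}\sqrt{t(d)}\,|\nu\cdot\tau|\le\frac\beta4X(S).$$
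Integrating (A-5), the region $\{|d|<y_0\}$ contributes at most
$$\tfrac14\beta X(S)+\tfrac18|S\triangle T|+\mathcal R'.$$

*Away from the boundary.* What remains are the sets $S\cap\{d>y_0\}$ and $\{d<-y_0\}\setminus S$. On them $t(d)\ge1/4$. By (A-2) and (A-4), their perimeters sum to at most $4X(S)+8|S\triangle T|/\rho$.

Slice both sets by horizontal lines. The number of intervals in the slices, integrated over the height, is at most this total perimeter. Apply (A-3) to each interval with $a=\rho/128$. The two sets contribute at most
$$\tfrac12\beta X(S)+\tfrac1{16}|S\triangle T|+\mathcal R'',\qquad \mathcal R''=2\Big(\frac{128}\rho\Big)^5\int_0^1U_{[0,1]\times\{z\}}\,dz .$$
Lemma 1 with $b=1$ gives $\mathbb E\mathcal R''\lesssim\varepsilon^{3/2}$. Take $\mathcal R=\mathcal R'+\mathcal R''$. ∎

**Lemma 3.** *There is a deterministic $T'\in\mathcal S_\varepsilon$ with $|T'\triangle T|\lesssim\varepsilon$ and $\|\partial T'\|\le\|\partial T\|+C\varepsilon$.*

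*Proof.* On each component of $\partial T$, choose points $z_i$ equally spaced in arclength, with spacing in $[\sqrt\varepsilon,2\sqrt\varepsilon]$. Move each to a nearest block corner $z_i+e_i$, so that $|e_i|\le\varepsilon$. Joining consecutive corners gives closed polygons whose sides belong to the graph.

Put $c_i=z_{i+1}-z_i$ and $\tau_i=c_i/|c_i|$. Then $|c_i|\ge\sqrt\varepsilon/2$ and $|\tau_i-\tau_{i-1}|\lesssim\sqrt\varepsilon$. We use the inequality
$$|c+e|\le|c|+\frac{c\cdot e}{|c|}+\frac{|e|^2}{2|c|}.$$
After summation by parts, it bounds the total length of the polygons by
$$\sum_i|c_i|+\sum_i(\tau_{i-1}-\tau_i)\cdot e_i+\sum_iO(\varepsilon^{3/2})\le\|\partial T\|+C\varepsilon,$$
because there are $O(\varepsilon^{-1/2})$ vertices.

Let $T'$ be the union of the faces about which the polygons have odd total winding number. Its boundary lies in the polygons. The straight-line homotopy from $\partial T$ to the polygons moves points by $O(\varepsilon)$. Hence $T'$ and $T$ agree outside an $O(\varepsilon)$-tube around $\partial T$. ∎

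**Proof of Theorem 2:** The blocks meeting $\partial T$ have total area $\lesssim\varepsilon$. So (i) implies
$$-\int\mu\,(\mathbf 1_S-\mathbf 1_T)\ge|S\triangle T|-C\varepsilon .$$
Combining this with (A-1) and Lemma 2 gives, for all $S\in\mathcal S_\varepsilon$,
$$E(S)-E(T)\ge\tfrac12|S\triangle T|-C\varepsilon-\mathcal R .$$
Now $E(\hat S)\le E(T')$. Since $T'$ is deterministic and $\xi$ is centered, Lemma 3 gives $\mathbb E[E(T')-E(T)]\le C\varepsilon$. Taking $S=\hat S$ and then expectations proves the theorem. ∎

## APPENDIX B (proof of Theorem 3)

We may assume that $n$ is large in terms of $\rho$. The object contains a disc of radius $\rho$. So for $j=1,2$ the sets $\Omega_j^{\rm in},\Omega_j^{\rm out}$ have $\gtrsim n$ pixels. The fraction $\alpha_j$ of $\Omega_j^{\rm in}$ lying in $T$ is at least some $\alpha_0(\rho)>0$. All outside pixels have density $f_0$.

Let $\mathbb E_1$ denote expectation given the colors of $\Omega_1$, and put
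$$Y=\max_{\sigma\in\Sigma}\ \max_{\bullet\in\{{\rm in},{\rm out}\}}\frac{n\,(a_\sigma^\bullet-\mathbb E_1a_\sigma^\bullet)^2}{M\|F_\sigma\|_2^2}.$$
Since $\int F_\sigma^2f_i\le M\|F_\sigma\|_2^2$, we have $\mathbb E_1Y\lesssim\#\Sigma$. Call the selection *valid* if $V<\infty$ and $YV\le n/100$.

**A valid selection gives error $O(\varepsilon)$:** Condition on the colors of $\Omega_1\cup\Omega_2$ and assume validity. The case $\tilde\varepsilon=1$ is trivial, so assume $V/n\le\varepsilon^{3/2}$ and $\varepsilon\ge2/m$.

Write $m_i=\int Ff_i$ and $\theta=(a^{\rm in}+a^{\rm out})/2$. Validity gives
$$|a^{\rm out}-m_0|\le\gamma/10,\qquad |a^{\rm in}-m_0-\alpha_2(m_1-m_0)|\le\gamma/10 .$$
Hence $\alpha_2(m_1-m_0)\in[0.8\gamma,1.2\gamma]$, and
$$-0.6\gamma\le m_0-\theta\le-0.4\gamma,\qquad 0.4\gamma\le m_1-\theta\le1.2\gamma/\alpha_0 .$$
Since $(|x|-H)_+\le x^2/(4H)$, clipping at $H=2V\gamma$ changes each $m_i$ by at most
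$$M\|F\|_2^2/(8V\gamma)=\gamma/8 .$$
Therefore $\mathbb Eu_p\ge1$ in $T$, $\mathbb Eu_p\le-1$ outside $T$, and $|\mathbb Eu_p|\lesssim1$. This is condition (i) of Theorem 2.

The $u_p$ are conditionally independent, with $\operatorname{Var}u_p\le16V$ and $|u_p-\mathbb Eu_p|\le16V$. Each block contains at least $\lfloor\varepsilon m/2\rfloor^2\ge n\varepsilon^2/16$ pixels of $\Omega_3$. So $\xi_B$ has variance at most $256\,\varepsilon^{-1/2}$, and each of its summands is bounded by $256\,\varepsilon^{-1/2}$. Rosenthal's inequality gives
$$\mathbb E\xi_B^6\lesssim\varepsilon^{-3/2}+\varepsilon^{-5/2}.$$
This is condition (ii). Applying Theorem 2 conditionally, we obtain
$$\mathbb E|\hat S\triangle T|\lesssim\mathbb E[\varepsilon\,\mathbf 1_{\rm valid}]+\mathbb P(\text{not valid}). \tag{B-1}$$

**Comparison with a fixed bandwidth:** Fix $\sigma\in\Sigma$. Let $g_\sigma$ be the convolution of $g$ with the kernel. The Fourier multiplier of the kernel lies in $(0,1]$, so $\|g_\sigma\|_2^2\le\Delta_\sigma^2$. Also $\mathbb EF_\sigma=\alpha_1g_\sigma$ and $\|k_\sigma(\cdot,y)\|_2^2\le\sigma^{-N}$. Independence gives
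$$\mathbb E\|F_\sigma\|_2^2\lesssim\Delta_\sigma^2+\sigma^{-N}/n=\Delta_\sigma^4/\kappa_\sigma^2. \tag{B-2}$$

The quantity $\mathbb E_1\gamma_\sigma=\alpha_2\int F_\sigma g$ is a difference of averages of $g_\sigma(I_p)$, multiplied by $\alpha_2$. It has mean $\alpha_1\alpha_2\Delta_\sigma^2$ and variance $\lesssim\Delta_\sigma^2/n$. The conditional variance of $\gamma_\sigma$ is $\lesssim\|F_\sigma\|_2^2/n$. By (B-2) and Chebyshev's inequality, the event $G=\{\gamma_\sigma\ge\alpha_0^2\Delta_\sigma^2/2\}$ satisfies
$$\mathbb P(G^c)\lesssim\frac1{n\kappa_\sigma^2}.$$

On $G$ the selected value obeys $V\le V_\sigma\lesssim\|F_\sigma\|_2^2/\Delta_\sigma^4$. The last expression depends only on $\Omega_1$. Consequently
$$\mathbb E[V\mathbf 1_G]\lesssim\kappa_\sigma^{-2},\qquad \mathbb E[YV\mathbf 1_G]\lesssim\#\Sigma\cdot\kappa_\sigma^{-2}.$$
Markov's inequality now bounds $\mathbb P(\text{not valid})$ by $C\,\#\Sigma/(n\kappa_\sigma^2)$. Since $\varepsilon\le2\tilde\varepsilon$, Jensen's inequality gives
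$$\mathbb E[\varepsilon\,\mathbf 1_{\rm valid}]\lesssim n^{-1/2}+(n\kappa_\sigma^2)^{-2/3}+\mathbb P(G^c).$$
Substituting these bounds in (B-1) proves the theorem. ∎

## APPENDIX C (proof of Proposition 1)

We combine Assouad's method for shapes [6, 9] with Ingster's random perturbation of a density [7].

**Colors:** Fix a smooth density $f_0\le1$ equal to $1$ on $[0,1/2]^N$. Fix $\psi\in C_c^\infty((0,1)^N)$ with $\int\psi=0$ and $\int\psi^2=1$. Divide $[0,1/2]^N$ into $D=J^N$ equal cubes with lower corners $z_j$. For $\omega\in\{\pm1\}^D$ put
$$g_\omega=\sum_j\omega_j\psi_j,\qquad \psi_j(x)=2^{N/2}\delta\,\psi\big(2J(x-z_j)\big),\qquad f_1=f_0+g_\omega .$$
Then $\|\psi_j\|_2^2=\delta^2/D$ and $\|g_\omega\|_2=\delta$.

We have $\|g_\omega\|_{H^s}\lesssim\delta J^s$. For integer $s$ this follows from the disjoint supports, and for other $s$ by interpolation. Take $J=\lfloor c_0\delta^{-1/s}\rfloor$ with $c_0$ small. For $\delta\le\delta_0$ we then have $J\ge1$, $|g_\omega|\le1/2$ and $(f_0,f_1)\in\mathcal P_\delta$. Choose $\omega$ uniformly at random.

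**Lemma 4.** *Consider two objects, the first containing the same pixel centers as the second plus $b$ more. Let $P,P'$ be the corresponding laws of the image, averaged over $\omega$. Then $\mathrm{KL}(P\|P')\lesssim b\kappa^2$. If $\omega$ is fixed instead, then $\mathrm{KL}(P\|P')\le b\delta^2$.*

*Proof.* Reveal the $b$ extra pixels last. The earlier pixels have the same law under $P$ and $P'$. Let $\mathcal F$ denote everything revealed before a given extra pixel. Its conditional density is $f_0$ under $P'$, and $f_0+\sum_j\mathbb E[\omega_j|\mathcal F]\psi_j$ under $P$. Bounding KL by $\chi^2$, this pixel contributes at most
$$\frac{\delta^2}D\sum_j\mathbb E\big(\mathbb E[\omega_j|\mathcal F]\big)^2$$
to the chain rule. Each expectation is at most $1$, which also covers the case of fixed $\omega$.

For random $\omega$, Pinsker's inequality and the independence of the signs give
$$\mathbb E\big(\mathbb E[\omega_j|\mathcal F]\big)^2\le2I(\omega_j;\mathcal F)\le2I(\omega_j;\mathcal F\mid\omega_{-j})\le2n\delta^2/D .$$
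For the last step, compare with the law in which $\psi_j$ is removed from $f_1$. This costs at most $\|\psi_j\|_2^2$ per pixel. Hence
$$\mathrm{KL}(P\|P')\le b\delta^2\min\{1,2n\delta^2/D\}\lesssim b\kappa^2.\qquad∎$$

**Shapes:** Fix a smooth convex body $T_0\subset[1/4,3/4]\times[1/4,1/2]$ whose boundary contains $[3/8,5/8]\times\{1/2\}$. Fix a non-zero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$.

For $\lambda\le1/4$, choose $k=\lfloor1/(4\lambda)\rfloor$ disjoint intervals $(x_j,x_j+\lambda)$ on the flat edge. Above them define the bumps
$$B_j=\big\{(x,y):\ 1/2<y\le1/2+w\,\varphi((x-x_j)/\lambda)\big\},\qquad w\le c_1\lambda^2 .$$
If $c_1\le1$ is a small absolute constant, adding any subset of the bumps is a $C^2$-small perturbation of $T_0$. All these objects then lie in $\mathcal T_{\rho_0}$, for an absolute $\rho_0>0$.

Include each bump independently with probability $1/2$. Fix the other bumps and consider the two states of $B_j$. For any output, its errors inside $B_j$ under these two states sum to $|B_j|$. So if the two laws of the image always have total variation distance at most $1/2$, every estimator has average error at least
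$$\tfrac14\sum_j|B_j|\gtrsim w. \tag{C-1}$$

**The pixel term:** Take $\lambda=1/4$ and $w=\min\{c_1/16,1/(4m)\}$. The bump contains no pixel center, so the two laws coincide. Then (C-1) gives error $\gtrsim n^{-1/2}$.

**The noise terms:** Take $\lambda=\min\{1/4,c_2(n\kappa^2)^{-1/3}\}$ and $w=c_1\lambda^2$, with $c_2$ a small constant. Then $w\gtrsim\min\{1,(n\kappa^2)^{-2/3}\}$.

If $w<1/m$, the pixel term already gives error $\gtrsim w$. Otherwise each bump contains at most
$$(\lambda m+1)(wm+1)\le4n\lambda w\le4c_2^3/\kappa^2$$
pixel centers. For small $c_2$, Lemma 4 and Pinsker's inequality bound the total variation by $1/2$. Then (C-1) again gives error $\gtrsim w$.

The two bounds together give $cr$. For known densities, fix $\omega$ and repeat the argument with $\delta$ in place of $\kappa$. ∎

## References

[1] M. Tang, I. Ben Ayed, D. Marin, Y. Boykov. Kernel Cuts: MRF meets kernel & spectral clustering. arXiv:1506.07439v2, 2016.

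[2] S. C. Zhu, A. Yuille. Region competition. *IEEE TPAMI*, 1996.

[3] T. Chan, L. Vese. Active contours without edges. *IEEE Trans. Image Processing*, 2001.

[4] C. Rother, V. Kolmogorov, A. Blake. GrabCut. *ACM Trans. Graphics*, 2004.

[5] D. Marin, M. Tang, I. Ben Ayed, Y. Boykov. Kernel clustering: density biases and solutions. *IEEE TPAMI*, 2019.

[6] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[7] Yu. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.*, 1987.

[8] T. Li, M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *JMLR*, 2024.

[9] A. Korostelev, A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[10] E. Mammen, A. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.*, 1995.

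[11] D. Donoho. Wedgelets: nearly minimax estimation of edges. *Ann. Statist.*, 1999.

[12] E. Candès, D. Donoho. Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.*, 2002.

[13] M. Li, S. Ghosal. Bayesian detection of image boundaries. *Ann. Statist.*, 2017.

[14] N. Syring, R. Martin. Robust and rate-optimal Gibbs posterior inference on the boundary of a noisy image. *Ann. Statist.*, 2020.

[15] Z. Fan, L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.*, 2018.

[16] J. Ding, M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.*, 2023.

[17] F. Otto, M. Palmieri, C. Wagner. On minimizing curves in a Brownian potential. Preprint, 2025.

[18] E. Carlstein, C. Krishnamoorthy. Boundary estimation. *JASA*, 1992.

[19] D. Garreau, S. Arlot. Consistent change-point detection with kernels. *Electron. J. Statist.*, 2018.

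[20] P. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Trans. Inform. Theory*, 2024.

[21] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.

[22] D. Greig, B. Porteous, A. Seheult. Exact maximum a posteriori estimation for binary images. *J. Roy. Statist. Soc. B*, 1989.

[23] J. Sullivan. *A Crystalline Approximation Theorem for Hypersurfaces*. PhD thesis, Princeton, 1990.

[24] D. Donoho, X. Huo. Beamlets and multiscale image analysis. In *Multiscale and Multiresolution Methods*, Springer, 2002.

[25] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.

[26] H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.

[27] D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete*, 1976.

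[28] J. Fischer, T. Laux, T. Simon. Convergence rates of the Allen–Cahn equation to mean curvature flow: a short proof based on relative entropies. *SIAM J. Math. Anal.*, 2020.
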